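\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\divg}{div}

\title{Random starts for the $p$-Laplacian eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that the inverse power method for the Dirichlet $p$-Laplacian, $1<p<\infty$, finds the first eigenfunction from a random sign-changing start, and we bound the number of iterations. We first show, on an arbitrary bounded domain, that every line $\{f+sh\}$ with $|f|\le h$ contains exactly one initial value from which the first eigenfunction is missed. The same holds for Trudinger's parabolic equation. The exceptional values form a nonlinear orthogonal complement of the first eigenfunction, on which the least Rayleigh quotient is the second eigenvalue. We then show, on a Lipschitz domain, that from Gaussian white noise with $N$ degrees of freedom the method reaches any fixed neighborhood of the first eigenvalue in $O(\log^3(N/\delta))$ iterations with probability at least $1-\delta$.
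\end{abstract}

\section{Introduction}

Given a bounded domain $\Omega\subset\R^d$ and $1<p<\infty$, we consider the eigenvalue problem
\begin{equation}\label{eig}
-\Delta_pu=\lambda J(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $J(\xi)=|\xi|^{p-2}\xi$ for scalars and vectors, and $\Delta_pu=\divg J(\nabla u)$. The smallest eigenvalue $\lambda_1$ has a positive eigenfunction $\phi$. When $p=2$, the inverse power method and the heat flow starting from $f$ find $\phi$ exactly when $\int f\phi\neq0$. Hence a random start succeeds with probability 1, and for an $N\times N$ matrix the number of iterations is only logarithmic in $N$ \cite{KW}. When $p\ne2$, there is no eigenfunction expansion to argue with. This leads to our question: ``Does a random start still find the first eigenfunction, and how long does it take?''

Our starting point is the work \cite{Kim} of Y.~Kim on the unconstrained minimization of a functional which, for matrices, goes back to Auchmuty \cite{Au}. For linear operators, Kim shows that local minimizers are global, that descent from a random point reaches a minimizer whose norm determines $\lambda_1$, and that an orthogonality constraint yields the next eigenvalue. He closes by proposing to treat \eqref{eig} through
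\[
F_p(u)=\frac1p\|\nabla u\|^p+\frac\gamma p\|u\|^p-\gamma\|u\|,\qquad\gamma>0,
\]
where $\|\cdot\|$ is the norm of $L^p(\Omega)$. The homogeneous counterparts of the alternating scheme and the parabolic equation of \cite{Kim} are
\begin{align}
-\Delta_px_{k+1}+\gamma J(x_{k+1})&=\gamma J(x_k/\|x_k\|), & x_0&=f,\label{scheme}\\
\partial_tJ(x)&=\Delta_px-\gamma(1-\|x\|^{1-p})J(x), & x(0)&=f.\label{flow}
\end{align}
Up to normalization, \eqref{scheme} is a shifted form of the inverse power method of \cite{BEM}, and \eqref{flow} is Trudinger's equation $\partial_tJ(u)=\Delta_pu$.

The closest earlier results are due to R.~Hynd and E.~Lindgren \cite{HL1,HL2}. They prove that the iterates, and the solutions of Trudinger's equation, converge to a multiple of $\phi$ after rescaling at the rate given by $\lambda_1$. The multiple may be zero, and then $\phi$ need not be found at all. They point out this difficulty in \cite[Remark 1.2]{HL1}, where it is excluded by positivity assumptions on $f$; see also \cite{SV} for nonnegative solutions. For general $f$, the normalized iterates are known to accumulate at some eigenfunction \cite{Er}. Bobkov and Galimov \cite{BG} note the lack of a natural orthogonality when $p\ne2$, and reach higher eigenvalues by rebalancing the positive and negative parts at every step.

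General theory does not settle the question. Generic convergence in monotone systems \cite{Hi,Ta} requires a strong comparison principle, which is available for $\Delta_p$ only under restrictions \cite{CT}. Stable manifold arguments \cite{LSJR} require a differentiable iteration. They also give no bound on the time, which for other nonconvex problems can be exponential in the dimension \cite{Du}.

We prove two results, both for all $1<p<\infty$. Theorem~\ref{thm:main} says that, on any bounded domain, the coefficient of $\phi$ in the limit vanishes at exactly one point of each line $\{f+sh\}$ with $|f|\le h$. Theorem~\ref{thm:time} makes this quantitative for \eqref{scheme} on Lipschitz domains, uniformly in $f$. In particular, white noise on $N$ cells needs only $O(\log^3(N/\delta))$ iterations, except with probability $\delta$. Both rest on the observation that comparison and homogeneity together preserve the relation $g\ge f+\eps|f|$. We show that the nodal set makes the relative gap $(g-f)/|f|$ grow geometrically, in the mean, while the iterates linger near a higher eigenfunction. Neither unique continuation nor discreteness of the spectrum is used.

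The paper is arranged as follows. Section~\ref{sec:2} treats \eqref{scheme} and \eqref{flow} on an arbitrary bounded domain. Section~\ref{sec:3} bounds the number of iterations. Section~\ref{sec:4} lists what remains open.

\section{The eigenvalue problem on an arbitrary bounded domain}\label{sec:2}

Let $\Omega$ be bounded, open and connected, and let $X=W_0^{1,p}(\Omega)$. We write $u^\pm=\max(\pm u,0)$, $\hat u=u/\|u\|$, and
\[
R(u)=\frac{\|\nabla u\|^p}{\|u\|^p},\qquad Q_\mu(u)=\|\nabla u\|^p-\mu\|u\|^p,\qquad Q=Q_{\lambda_1}\ge0.
\]
The letters $c,C$ denote positive constants that do not depend on the functions involved, and $a\asymp b$ means $cb\le a\le Cb$. For scalars or vectors, we set $\cB(\xi,\zeta)=|\xi|^p-|\zeta|^p-pJ(\zeta)\cdot(\xi-\zeta)$. It is elementary that
\begin{equation}\label{breg}
\cB(\xi,\zeta)\asymp|\xi-\zeta|^2(|\zeta|+|\xi-\zeta|)^{p-2}\asymp\big||\xi|^{\frac p2-1}\xi-|\zeta|^{\frac p2-1}\zeta\big|^2 .
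\end{equation}
We put $D(z,f)=\int_\Omega\cB(z,f)$. For $z\ge0$ and $\psi>0$, Picone's identity \cite{AH} reads
\begin{equation}\label{picone}
|\nabla z|^p-J(\nabla\psi)\cdot\nabla\Big(\frac{z^p}{\psi^{p-1}}\Big)=\cB\Big(\nabla z,\frac z\psi\nabla\psi\Big)\ge0 .
\end{equation}
We will use the following known facts.
\begin{enumerate}[(F1)]
\item The minimum $\lambda_1=\lambda_1(\Omega)$ of $R$ is attained exactly at the multiples of a function $\phi>0$ with $\|\phi\|=1$. All eigenfunctions are bounded. Those with $\lambda>\lambda_1$ change sign, and we call them \emph{nodal}. There is a least eigenvalue $\lambda_2>\lambda_1$. See \cite{Li}.
\item If $u\in W^{1,p}(U)$ and $\Delta_pu\in L^s(U)$ with $s>\max(1,d/p)$, then $u$ is locally bounded \cite{Se}. If $\Delta_pu\in L^\infty(U)$, then $u\in C^{1,\alpha}_{loc}(U)$ \cite{DB,To}. The local bounds depend on $u$ only through $\|u\|_{L^p(U)}$ and the stated norm of $\Delta_pu$.
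\item If $u$ is $C^1$ on a closed ball, $u>0$ and $-\Delta_pu=\lambda J(u)\ge0$ inside, and $u(x_0)=0$ at a boundary point, then $\nabla u(x_0)\ne0$ \cite{Va}.
\end{enumerate}

We begin with two lemmas. The use of Hopf's lemma at an interior zero follows \cite{CFG}.

\begin{lemma}\label{lem:hopf}
Let $U$ be a domain and let $z\in C^1(U)$ solve $-\Delta_pz=\lambda J(z)$ with $\lambda\ge0$. If $W\ne U$ is a component of $\{z\ne0\}$, then there is $x_0\in U\cap\partial W$ with $z(x_0)=0$ and $\nabla z(x_0)\neq0$.
\end{lemma}
\begin{proof}
Since $U$ is connected, there is $y\in U\cap\partial W$. Take $x\in W$ with $|x-y|<\frac12\dist(y,\partial U)$. The largest ball in $W$ centered at $x$ has its closure in $U$ and touches $\partial W$ at some $x_0$. Apply (F3) to $\pm z$.
\end{proof}

\begin{lemma}\label{lem:order}
There are no nodal eigenfunctions $\varphi,\psi$ with $\psi\ge\varphi+\eps|\varphi|$ and $\eps>0$.
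\end{lemma}
\begin{proof}
Suppose there are, with eigenvalues $\lambda$ and $\mu$, respectively. We test the equation for $\psi$ with $(\varphi^+)^p/(\psi^++\iota)^{p-1}$ and let $\iota\downarrow0$. By \eqref{picone}, Fatou's lemma and $R(\varphi^+)=\lambda$,
\[
0\le\int_{\{\varphi>0\}}\cB\Big(\nabla\varphi,\frac\varphi\psi\nabla\psi\Big)\le(\lambda-\mu)\|\varphi^+\|^p .
\]
The same argument for $-\psi\le-\varphi$ gives $\mu\ge\lambda$, so the integral vanishes. Thus $\psi=a\varphi$ on a component $W$ of $\{\varphi>0\}$, with a constant $a\ge1+\eps$. At the point $x_0$ of Lemma~\ref{lem:hopf}, the nonnegative $C^1$ function $\psi-\varphi$ vanishes and has gradient $(a-1)\nabla\varphi(x_0)\ne0$. This is impossible.
\end{proof}

The nonzero critical points of $F_p$ are the eigenfunctions with $\|u\|^{p-1}=\gamma/(\gamma+\lambda)$, and
\begin{equation}\label{ray}
\min_{r\geq 0}F_p(ru)=-\frac{p-1}p\,\gamma\Big(\frac\gamma{\gamma+R(u)}\Big)^{\frac1{p-1}} .
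\end{equation}
So the global minimizers are $\pm x_*$, where $x_*=(\gamma/(\gamma+\lambda_1))^{1/(p-1)}\phi$. There are no other local minimizers. Indeed, $0$ is clearly not one. If a nodal $\varphi$ were one, then $\varphi+\eps|\varphi|$, rescaled to the norm of $\varphi$, would have the same value of $F_p$. For small $\eps$ it would be a local minimizer too, contradicting Lemma~\ref{lem:order}. This alone does not prevent the nodal critical points from attracting an open set, so we turn to the dynamics.

\subsection{The inverse power method}

For $\gamma\ge0$, let $\Lambda=\lambda_1+\gamma$ and $E(u)=\|\nabla u\|^p+\gamma\|u\|^p$. For $f\in L^p(\Omega)$, let $Tf=T_\gamma f$ be the solution $u\in X$ of
\begin{equation}\label{T}
-\Delta_pu+\gamma J(u)=\Lambda J(f).
\end{equation}
The case $\gamma=0$ is the method of \cite{BEM,HL1}. For $\gamma>0$, the sequence \eqref{scheme} is
\begin{equation}\label{xT}
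x_{k+1}=(\gamma/\Lambda)^{1/(p-1)}\,T^{k+1}f/\|T^kf\| .
\end{equation}
It is standard that $T:L^p\to X$ is continuous and injective. We isolate the properties that $T$ shares with the parabolic equation.

\begin{definition}
A map $S:L^p(\Omega)\to X$ is \emph{admissible} if, for some constant $C_0$:
\begin{enumerate}[({A}1)]
\item $S$ is continuous from $L^p$ to $L^p$, $S\phi=\phi$, $S(af)=aSf$ for $a\in\R$, and $f\le g$ implies $Sf\le Sg$;
\item $\|Sf\|\le\|f\|$, and $\|Sf\|\ge e^{-C_0(R(f)-\lambda_1)}\|f\|$ if $0\ne f\in X$;
\item for each $\mu\ge\lambda_1$ there is $a_\mu>0$, with $a_{\lambda_1}=1$, such that
\[
Q_\mu(a_\mu Sf)\le Q_\mu(z)+C_0\mu D(z,f)\qquad\text{for all }f\in L^p,\ z\in X .
\]
\end{enumerate}
\end{definition}

Since $f+\eps|f|=\max((1+\eps)f,(1-\eps)f)$, property (A1) gives
\begin{equation}\label{gap}
g\ge f+\eps|f|\quad\Longrightarrow\quad Sg\ge Sf+\eps|Sf| .
\end{equation}

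\begin{lemma}\label{lem:T}
The map $T$ is admissible. Moreover, for $f\in X$ with $\|f\|=1$,
\begin{gather}
R(Tf)+\gamma\le\frac\Lambda{\|Tf\|^{p-1}}\le R(f)+\gamma,\label{norm}\\
D(\widehat{Tf},f)=p\Big(1-\int J(f)\widehat{Tf}\Big)\le p\log\frac{R(f)+\gamma}{R(Tf)+\gamma}.\label{step}
\end{gather}
\end{lemma}
\begin{proof}
Order preservation follows by testing the difference of two equations with $(Tf-Tg)^+$, and the rest of (A1) is clear. Let $\|f\|=1$ and $u=Tf$. Testing \eqref{T} with $u$ gives $E(u)=\Lambda\int J(f)u\le\Lambda\|u\|$. This is the first inequality of \eqref{norm}, and it does not need $f\in X$. Testing with $f$ gives $\Lambda^p\le E(u)^{p-1}E(f)\le\Lambda^{p-1}\|u\|^{p-1}E(f)$, which is the second. Property (A2) follows. Also
\[
\int J(f)\hat u=E(\hat u)\|u\|^{p-1}/\Lambda\ge E(\hat u)/E(f),
\]
which gives \eqref{step}.

Finally, let $a_\mu^{p-1}=(\mu+\gamma)/\Lambda$ and $u=a_\mu Tf$ with $f\in L^p$. By convexity,
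\[
\|\nabla z\|^p\ge\|\nabla u\|^p+p\int\big((\mu+\gamma)J(f)-\gamma J(u)\big)(z-u).
\]
This rearranges into a three-point inequality, as in \cite{ChT}:
\begin{equation}\label{three}
Q_\mu(u)+(\mu+\gamma)D(u,f)+\gamma D(z,u)\le Q_\mu(z)+(\mu+\gamma)D(z,f).
\end{equation}
It implies (A3).
\end{proof}

\subsection{The corresponding parabolic PDE}

Up to a constant factor, $T_{1/\tau}$ is an implicit Euler step of length $\tau$ for Trudinger's equation. By the solution of $\partial_tJ(u)=\Delta_pu+\lambda_1J(u)$, $u(0)=f$, with zero boundary values, we always mean the limit
\[
S_tf=\lim_{n\to\infty}(T_{n/t})^nf .
\]
Then $e^{-\lambda_1t/(p-1)}S_tf$ is the weak solution of Trudinger's equation constructed in \cite[Proposition 2.9]{HL2}.

\begin{lemma}\label{lem:flow}
For $f\in L^p$ and $t>0$, the limit exists in $L^p$. The maps $S_t$ form a semigroup and are admissible, with $C_0$ uniform for $1\le t\le2$. Moreover,
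\begin{equation}\label{L1}
\|J(S_tf)-J(S_tg)\|_{L^1}\le e^{\lambda_1t}\|J(f)-J(g)\|_{L^1}.
\end{equation}
\end{lemma}
\begin{proof}
Consider the operator $J(u)\mapsto-\Delta_pu$, defined for $u\in X$ with $\Delta_pu\in L^{p/(p-1)}$. It is accretive in $L^1$, as one sees by testing with Lipschitz approximations of $\sign(u-v)$. Its resolvents are defined on $L^{p/(p-1)}$, so its closure $\mathcal A$ is $m$-accretive. Choosing $z$ near $f$ in \eqref{three} shows that $T_\gamma f\to f$ as $\gamma\to\infty$. Hence $J(f)$ lies in the closure of the domain of $\mathcal A$. On this closure, $(I+\frac tn\mathcal A)^{-n}$ converges to a contraction semigroup by the Crandall--Liggett theorem \cite{CL}. Since $J(T_\gamma f)=(1+\lambda_1/\gamma)(I+\mathcal A/\gamma)^{-1}J(f)$, we obtain convergence in measure, the semigroup property and \eqref{L1}.

Now let $\gamma=n/t$, $u_j=(a_\mu T_\gamma)^jf$ and $\theta=\gamma/(\mu+\gamma)$. By \eqref{three}, $Q_\mu(u_j)$ is nonincreasing for $j\ge1$, and for $1\le j\le n$,
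\[
Q_\mu(u_n)-Q_\mu(z)\le(\mu+\gamma)\big(D(z,u_{j-1})-\theta D(z,u_j)\big).
\]
Multiplying by $\theta^{j-1}$ and summing, we get
\[
Q_\mu(u_n)\le Q_\mu(z)+\frac\mu{1-\theta^n}D(z,f).
\]
Here $\theta^n\to e^{-\mu t}$ and $a_\mu^n\to e^{(\mu-\lambda_1)t/(p-1)}$. With $\mu=\lambda_1$ and $z=0$, this bounds $(T_{n/t})^nf$ in $X$ by $C(t)\|f\|$. So the convergence holds in $L^p$ and weakly in $X$, and (A3) follows by lower semicontinuity. The same bound and \eqref{L1} give continuity. By \eqref{norm}, $\|(T_{n/t})^nf\|^{p-1}\ge e^{-t(R(f)-\lambda_1)}\|f\|^{p-1}$. This and the remaining properties pass to the limit.
\end{proof}

Substitution shows that the corresponding solution of \eqref{flow} is
\begin{equation}\label{xS}
x(t)=b(t)^{1/(p-1)}S_tf,\qquad b'=-\Lambda b+\gamma\|S_tf\|^{1-p},\quad b(0)=1 .
\end{equation}
For $f\neq0$ it is defined for all $t$, because $S_tf\ne0$ by Lemma~\ref{lem:limit} below.

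\subsection{A nonlinear first Fourier coefficient}

\begin{theorem}\label{thm:main}
Let $S$ be admissible, for instance $S=T$ or $S=S_1$. There is a continuous functional $\Pi$ on $L^p(\Omega)$ such that $S^kf\to\Pi(f)\phi$ in $X$ for every $f$, and the following hold.
\begin{enumerate}
\item For $f\ne0$, we have $R(S^kf)\to\lambda_1$ if and only if $\Pi(f)\ne0$.
\item If $f,h\in L^p(\Omega)$, $|f|\le h$ and $h\ne0$, then $s\mapsto\Pi(f+sh)$ is strictly increasing on $\R$ and has exactly one zero.
\end{enumerate}
\end{theorem}

For $T$ and $S_1$ with $p=2$, $\Pi(f)=\int f\phi$. The choice $h=|f|$ shows that, for every sign-changing $f$, exactly one ratio between the amplitudes of $f^+$ and $f^-$ misses $\phi$.

We need two lemmas before the proof. The first is essentially known for $T$ \cite{HL1,Er}.

\begin{lemma}\label{lem:limit}
Let $f\ne0$ and $u_k=S^kf$. Then $u_k\ne0$, and $R(u_k)$ decreases to an eigenvalue $\lambda(f)$. Every subsequence of $\hat u_k$ has a further subsequence converging in $X$ to an eigenfunction for $\lambda(f)$. If $\lambda(f)>\lambda_1$, then $u_k\to0$ in $X$.
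\end{lemma}
\begin{proof}
Choose $z\in X$ with $C_0D(z,f)<\|z\|^p$. The right side of (A3) is negative for large $\mu$, so $Sf\ne0$. If $f\in X$, the choice $z=f$, $\mu=R(f)$ gives $R(Sf)\le R(f)$.

Let $\lambda=\lim R(u_k)$, and let a subsequence of $\hat u_k$ converge to $\varphi$ in $L^p$ and weakly in $X$. Since $Q_\lambda(S\hat u_k)\ge0$, (A3) yields
\[
Q_\lambda(z)+C_0\lambda D(z,\varphi)\ge0\qquad\text{for all }z\in X .
\]
As $Q_\lambda(\varphi)\le0$, the left side attains its minimum $0$ at $z=\varphi$. Its first variation there is \eqref{eig}. Since $R(\varphi)=\lambda$, the convergence is strong.

Finally, (A3) with $z=(1-t)u_k$ gives $Q(u_{k+1})\le(1-t)Q(u_k)+Ct^2\|f\|^p$ for all $0\le t\le\frac12$. Hence $Q(u_k)\to0$. The last assertion follows from $Q(u_k)\ge(1-\lambda_1/\lambda)\|\nabla u_k\|^p$.
\end{proof}

The second lemma shows that the norm cannot leak away once the iterates are near $\pm\phi$. It uses the ground state representation \cite{PTT} and the convexity of $\|\nabla u\|^p$ in $u^p$ \cite{BK}. A crude stability estimate suffices; for more precise ones on convex domains see \cite{CH,YZ}.

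\begin{lemma}\label{lem:local}
There are $e_0,\beta,C>0$ such that, if $e=R(f)-\lambda_1\le e_0$, then $S^kf\to a\phi$ in $X$ with
\[
\exp(-Ce^\beta)\|f\|\le|a|\le\|f\| .
\]
The sign of $a$ is that of the function $\pm\phi$ nearer to $\hat f$.
\end{lemma}
\begin{proof}
First, for $0\le z\in X$ and $r=z/\phi$,
\begin{equation}\label{rep}
Q(z)=\int\cB(\nabla z,r\nabla\phi)\asymp\int|\phi\nabla r|^2\big(r|\nabla\phi|+|\phi\nabla r|\big)^{p-2}.
\end{equation}
For bounded $r$, this is \eqref{picone} integrated over $\Omega$. In general, let $z_n=\min(z,n\phi)$. Then $Q(z_n)=Q(z)-Q(\max(z,n\phi))\le Q(z)$, so $Q(z_n)\to Q(z)$ by lower semicontinuity, and \eqref{rep} follows by monotone convergence.

By compactness and (F1), $\hat f$ is as close to one of $\pm\phi$ as we wish if $e_0$ is small. Multiplying $f$ by a constant, we may assume that $r=f/\phi$ has median $1$ with respect to Lebesgue measure and that $\|f-\phi\|$ is small. We may also assume $Q(f)>0$.

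For $\frac12\le s<s'\le2$, let $\ell$ be $0$ on $(-\infty,s]$, $1$ on $[s',\infty)$ and linear in between. Set
\[
z_+=f^+\ell(r)^2,\qquad z_-=\phi\,(1-\ell(r))^2,\qquad q=\max(2,p).
\]
Both functions belong to $X$ and have the form $\phi\zeta(r)$, where $|\zeta'|^p$ and $|\zeta'|^2\zeta^{p-2}$ are at most $C(s'-s)^{-q}$ on $(s,s')$. The integrand of \eqref{rep} for $\phi\zeta(r)$ is comparable to the maximum (if $p\ge2$) or the minimum (if $p<2$) of
\[
|\zeta'|^2\zeta^{p-2}|\phi\nabla r|^2|\nabla\phi|^{p-2}\quad\text{and}\quad|\zeta'|^p|\phi\nabla r|^p .
\]
Outside $\{s<r<s'\}$, it vanishes or equals the integrand for $f^+$. Since $Q(f)=Q(f^+)+Q(f^-)$, we obtain
\begin{equation}\label{trunc}
Q(z_\pm)\le C(s'-s)^{-q}Q(f).
\end{equation}

By compactness and $\phi>0$, every $z\in X$ that vanishes on half of $\Omega$ satisfies $\|z\|^p\le CQ(z)$. We apply this to $z_+$ with $(s,s')=(1,1+\tau)$ and to $z_-$ with $(s,s')=(1-\tau,1)$. For $\tau=Q(f)^\beta$ and $\beta=1/(q+1)$, this gives
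\begin{equation}\label{stab}
\int|(f^+)^p-\phi^p|\le C\tau+C\tau^{-q}Q(f)\le CQ(f)^\beta .
\end{equation}
Next, the Sobolev inequality gives $R(z)\ge c|\{z\ne0\}|^{-p/d}$, and $\{r<3/4\}$ has small measure. Applying this to $z_-$ with $(s,s')=(\frac12,\frac34)$ and to $f^-$, we get
\begin{equation}\label{small}
\int_{\{r\le1/2\}}\phi^p\le\omega Q(f),\qquad\|f^-\|^p\le\omega Q(f^-),
\end{equation}
where $\omega\to0$ as $e_0\to0$.

For $0<t\le\frac12$, let $z=((1-t)(f^+)^p+t\phi^p)^{1/p}$. H\"older's inequality gives $|\nabla z|^p\le(1-t)|\nabla f^+|^p+t|\nabla\phi|^p$, so $Q(z)\le(1-t)Q(f^+)$. On $\{r>\frac12\}$ we have $|z-f|\le Ctf|r^{-p}-1|$, and therefore $\cB(z,f)\le Ct^2|f^p-\phi^p|$. On $\{0\le r\le\frac12\}$ we have $\cB(z,f)\le z^p-f^p\le t\phi^p$. On $\{r<0\}$ we have $\cB(z,f)\le C(t\phi^p+|f|^p)$. For small $\omega$, (A3), \eqref{stab} and \eqref{small} now yield
\begin{align*}
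Q(Sf)&\le(1-t)Q(f^+)+\tfrac12Q(f^-)+\tfrac t2Q(f)+Ct^2Q(f)^\beta\\
&\le(1-\tfrac t2)Q(f)+Ct^2Q(f)^\beta .
\end{align*}
We choose $t=cQ(f)^{1-\beta}$ and use (A2). For small $e_0$, this gives $R(Sf)-\lambda_1\le e-ce^{2-\beta}$.

Consequently, $d_k=R(S^kf)-\lambda_1$ satisfies $d_k^\beta-d_{k+1}^\beta\ge c\beta d_k$, and $\sum_kd_k\le Ce^\beta$. The bounds on $\lim\|S^kf\|$ follow from (A2). All normalized iterates are close to $\{\pm\phi\}$ and approach this set in $X$. They cannot jump between $\phi$ and $-\phi$, because $S$ is continuous and fixes both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:limit} and \ref{lem:local} give the existence of $\Pi$ and the first statement. Clearly, $\Pi$ is order preserving, $\Pi(af)=a\Pi(f)$ and $\Pi\circ S=\Pi$.

Since $|\Pi(f)|=\inf_k\|S^kf\|$ is upper semicontinuous, $\Pi$ is continuous at its zeros. If $g\to\phi$ in $L^p$, then $Sg\to\phi$ and $Q(Sg)\le CD(\phi,g)\to0$, so $\Pi(g)\to1$ by Lemma~\ref{lem:local}. Thus $\Pi$ is continuous at every multiple of $\phi$. Given $f$ and a neighborhood of $\Pi(f)\phi$, some $S^k$ maps a neighborhood of $f$ into it. Hence $\Pi$ is continuous at $f$.

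If $0\ne g\ge0$, the limits in Lemma~\ref{lem:limit} are nonnegative, so $\lambda(g)=\lambda_1$ and $\Pi(g)>0$. We claim more generally that
\[
g\ge f+\eps|f|,\quad g\ne f\qquad\Longrightarrow\qquad\Pi(g)>\Pi(f).
\]
By \eqref{gap}, $\Pi(g)\ge\Pi(f)+\eps|\Pi(f)|$. So it remains to exclude $\Pi(f)=\Pi(g)=0$ with $f,g\ne0$. In that case, let $u_k=S^kf$ and $v_k=S^kg$. Along a subsequence, $\hat u_k\to\varphi$ and $\hat v_k\to\psi$, where $\varphi,\psi$ are nodal eigenfunctions, and $\|v_k\|/\|u_k\|\to a\in[0,\infty]$. Since $u_k\le v_k$, the value $a=0$ would give $\varphi\le0$, and $a=\infty$ would give $\psi\ge0$. Therefore $0<a<\infty$, and \eqref{gap} gives $a\psi\ge\varphi+\eps|\varphi|$. This contradicts Lemma~\ref{lem:order}.

For $s<s'$, the claim applies to $f+sh$ and $f+s'h$ with $\eps=(s'-s)/(1+|s|)$. Finally, $\Pi(f-h)\le0\le\Pi(f+h)$, so a zero exists.
\end{proof}

\begin{corollary}\label{cor:generic}
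Let $\Pi$ belong to $T$ in the case of \eqref{scheme} and to $S_1$ in the case of \eqref{flow}, and let $\Sigma=\{\Pi=0\}$. In the second case, $S_tf\to\Pi(f)\phi$ in $X$ as $t\to\infty$. In both cases, the following hold.
\begin{enumerate}
\item If $f\notin\Sigma$, then the solution $x$ converges in $X$ to the global minimizer $\sign(\Pi(f))\,x_*$ of $F_p$, and $\gamma(\|x\|^{1-p}-1)\to\lambda_1$.
\item $\Sigma$ is closed and nowhere dense in $L^p$. In $L^\infty$ it is a Lipschitz hypersurface: for each bounded $f$ there is a unique constant $m(f)$ with $f-m(f)\in\Sigma$, and $|m(f)-m(g)|\le\|f-g\|_{L^\infty}$.
\item If $\psi_1,\dots,\psi_N\in L^p$ are nonnegative and not all zero, and $\xi$ is a random vector in $\R^N$ with a density, then $\sum\xi_i\psi_i\notin\Sigma$ with probability $1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Write $S_tf=S_{t-k}S_kf$ with $1\le t-k\le2$. By \eqref{L1}, this tends to $\Pi(f)\phi$ in measure. By (A3), $Q(S_tf)\le CD(\Pi(f)\phi,S_kf)\to0$, so the convergence holds in $X$. The first statement now follows from \eqref{xT} and \eqref{xS}. For the second, use Theorem~\ref{thm:main} with $h=|f|$ and with constant $h$; the Lipschitz bound holds because $\Pi$ preserves order. For the third, take $h$ to be a multiple of $\sum\psi_i$ and apply Fubini's theorem along the direction $(1,\dots,1)$.
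\end{proof}

The constraint $\Pi=0$ also takes the place of orthogonality in deflation.

\begin{corollary}
For $S=T$ or $S=S_1$, we have $\lambda_2=\min\{R(u):0\ne u\in X,\ \Pi(u)=0\}$. The minimizers of $F_p$ subject to $\Pi(u)=0$ are exactly the eigenfunctions for $\lambda_2$ with $\|u\|^{p-1}=\gamma/(\gamma+\lambda_2)$.
\end{corollary}
\begin{proof}
The map $S$ multiplies a nodal eigenfunction by a factor in $(0,1)$, so $\Pi$ vanishes on it. If $u\ne0$ and $\Pi(u)=0$, then $R(u)\ge R(Su)\ge\lambda(u)\ge\lambda_2$. If $R(u)=\lambda_2$, then (A3) shows that $u$ minimizes $Q_{\lambda_2}+C_0\lambda_2D(\cdot,u)$, so $u$ is an eigenfunction. Now use \eqref{ray}.
\end{proof}

\section{The number of iterations from a random start}\label{sec:3}

In this section, $\Omega$ is a bounded Lipschitz domain, $\gamma\ge0$, and $\nu>\lambda_1$ is an arbitrary target level. Constants may depend on $\Omega,p,\gamma,\nu$. For $0\ne h\ge0$, we set
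\[
\Theta(h)=\|h\|^{p-1}\Big/\int_\Omega h^{p-1}\phi\ \ge1 .
\]

\begin{theorem}\label{thm:time}
There is $C=C(\Omega,p,\gamma,\nu)$ with the following property. Let $f,h\in L^p(\Omega)$, $|f|\le h$, $h\neq0$ and $0<\delta\le\frac12$. Then, for all $s\in[-1,1]$ outside a set of measure at most $\delta$,
\[
R\big(T^k(f+sh)\big)<\nu\qquad\text{for all }k\ge C\log^3\big(\Theta(h)/\delta\big).
\]
\end{theorem}

The bound does not depend on how rough $f$ is. This is what allows us to treat white noise.

\begin{corollary}\label{cor:noise}
Let $\psi_1,\dots,\psi_N\in L^p$ be nonnegative with $h=\sum\psi_i\ne0$, and let $f=\sum\xi_i\psi_i$ with independent standard Gaussians $\xi_i$. For $0<\delta\le\frac12$, with probability at least $1-\delta$,
\[
R(T^kf)<\nu\qquad\text{for all }k\ge C\log^3\big(N\Theta(h)/\delta\big).
\]
If the $\psi_i$ are the indicator functions of any partition of $\Omega$, then $h=1$, and $C\log^3(N/\delta)$ iterations suffice, with $C=C(\Omega,p,\gamma,\nu)$.
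\end{corollary}
\begin{proof}
Write $\xi_i=\xi_i'+\bar\xi$, where the mean $\bar\xi$ is independent of $\xi'$. Let $r=2\sqrt{2N/\delta}$. By Chebyshev's inequality, $\max|\xi_i'|\le r$ and $|\bar\xi|\le r$ with probability at least $1-\delta/2$. The variable $s=\bar\xi/r$ has density at most $r\sqrt N$. Condition on $\xi'$ and apply Theorem~\ref{thm:time} to $r^{-1}\sum\xi_i'\psi_i$, with $\delta/(2r\sqrt N)$ in place of $\delta$.
\end{proof}

The rest of the section is devoted to the proof of Theorem~\ref{thm:time}. For vectors $\xi,\zeta$, let
\[
A(\xi,\zeta)=\int_0^1J'(\xi+t(\zeta-\xi))\,dt,\qquad A(0,0)=0 .
\]
This matrix is symmetric and satisfies $J(\zeta)-J(\xi)=A(\xi,\zeta)(\zeta-\xi)$. For $(\xi,\zeta)\ne(0,0)$, all its eigenvalues are comparable to $(|\xi|+|\zeta|)^{p-2}$. We write $b(\xi,\zeta)$ for the same quantity when $\xi,\zeta$ are scalars. For $z\le\tilde z$ in $W^{1,p}(U)$, $w=\tilde z-z$ and $\iota>0$, we define
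\[
\cG_\iota(z,\tilde z;U)=\int_UA(\nabla z,\nabla\tilde z)\,Y\cdot Y,\qquad Y=\nabla z-\frac z{w+\iota}\nabla w .
\]
This is a weighted Dirichlet integral of $\log((w+\iota)/|z|)$. It will measure the growth of the relative gap in one step.

\subsection{Nodal sets of slowly moving iterates}

We first bound $\cG_\iota$ from below on a region of the size of one wavelength. The logarithmic estimate in the proof is Moser's \cite{Mo}.

\begin{lemma}\label{lem:cell}
There is an integer $m=m(d,p)\ge2$ with the following property. Let $U$ be a bounded domain, $U_0\Subset U$ open, $\lambda_*>\lambda_1(U)$ and $M\ge1$. Then there is $\kappa>0$ for which the next statement holds.

Suppose that $z_0,\dots,z_m,\tilde z\in W^{1,p}(U)$ and $a,\mu_1,\dots,\mu_m\in[0,M]$ satisfy $\mu_m-a\ge\lambda_*$, $\tilde z\ge z_m$, and
\begin{gather*}
-\Delta_pz_i+aJ(z_i)=\mu_iJ(z_{i-1})\quad(1\le i\le m),\\
-\Delta_p\tilde z+aJ(\tilde z)\ge\mu_mJ(z_{m-1}),\\
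\int_{U_0}|z_m|^p=1,\quad\int_U\Big(\sum_i|z_i|^p+|\tilde z|^p+|\nabla\tilde z|^p\Big)\le M,\quad\int_U|z_m-z_{m-1}|^p\le\kappa .
\end{gather*}
Then $\int_U(z_m^\pm)^p\ge\kappa$, and $\cG_\iota(z_m,\tilde z;U)\ge\kappa$ for every $\iota>0$.
\end{lemma}
\begin{proof}
Fix $\chi>1$ such that $W_0^{1,p}\subset L^{\chi p}$ on bounded sets. Let $q\ge p$ and let $\eta$ be a cutoff function. Testing with $\eta^pz_i\min(|z_i|,n)^{q-p}$ and letting $n\to\infty$ gives
\[
\|z_i\|_{L^{\chi q}(U'')}\le C\big(\|z_i\|_{L^q(U')}+\|z_{i-1}\|_{L^q(U')}\big)\qquad\text{for }U''\Subset U'\subset U .
\]
Hence $z_i$ is bounded in $L^{\chi^jp}_{loc}$ for $i\ge j$. We choose $j$ with $\chi^jp/(p-1)>d/p$ and set $m=j+2$. By (F2), $z_{m-1}$ and $z_m$ are bounded in $L^\infty_{loc}$, and then $z_m$ is bounded in $C^{1,\alpha}_{loc}(U)$.

Suppose that no $\kappa$ works, and take a sequence of counterexamples with $\kappa\to0$. Along a subsequence, $z_m\to z$ in $C^1_{loc}(U)$, $z_{m-1}\to z$ in $L^p_{loc}(U)$, and $\mu_m-a\to\lambda\ge\lambda_*$. So $z\ne0$ and $-\Delta_pz=\lambda J(z)$. If $z$ had no zero, \eqref{picone} would give $\lambda\le\lambda_1(U)$. Hence, by Lemma~\ref{lem:hopf}, $z$ has a zero $x_0$ with $\nabla z(x_0)\ne0$. In particular, the integrals $\int_U(z_m^\pm)^p$ stay bounded away from $0$. It remains to show the same for $\cG_\iota$. The constants below are independent of $\iota$ and of the term of the sequence.

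There are a ball $B_2=B(x_0,2r)\Subset U$ and a direction $e$ such that, eventually, $c\le\partial_ez_m\le|\nabla z_m|\le C$ on $B_2$. Let $w=\tilde z-z_m$, $A=A(\nabla z_m,\nabla\tilde z)$ and $b=b(z_m,\tilde z)$. Then $-\divg(A\nabla w)+abw\ge0$. We test with $\eta^2/(w+\iota)$, where $\eta\in C_0^\infty(B_2)$ equals $1$ on $B_1=B(x_0,r)$, and obtain
\begin{equation}\label{log}
\int_{B_1}\frac{A\nabla w\cdot\nabla w}{(w+\iota)^2}\le4\int A\nabla\eta\cdot\nabla\eta+2a\int b\eta^2\le C .
\end{equation}
For $p\ge2$, the last bound follows from H\"older's inequality. For $p<2$, we have $|A|\le C$ and $b\le C|z_m|^{p-2}$ on $B_2$, and integration along the direction $e$ bounds $\int_{B_2}|z_m|^{p-2}$.

For small $\tau>0$, the set $Z=B_1\cap\{|z|<\tau\}$ has measure at least $c\tau$, and eventually $|z_m|\le2\tau$ on $Z$. Moreover,
\[
\int_ZA\nabla z_m\cdot\nabla z_m\ge c\int_Z(1+|\nabla\tilde z|)^{p-2}\ge c\tau^{\max(1,2/p)} .
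\]
For $p<2$ we have used $|Z|\le(\int_Zg^{p-2})^{p/2}(\int_Zg^p)^{1-p/2}$ with $g=1+|\nabla\tilde z|$. The triangle inequality on $Z$ and \eqref{log} give
\[
\cG_\iota(z_m,\tilde z;U)^{1/2}\ge c\tau^{\max(1/2,1/p)}-C\tau .
\]
Since $p>1$, the right side is positive for a small fixed $\tau$. This is a contradiction.
\end{proof}

We now add up these regions. Let $y_0\in X$, $\|y_0\|=1$ and $y_i=\widehat{Ty_{i-1}}$. We call $(y_0,\dots,y_m)$ a \emph{$\sigma$-slow segment} if
\[
R(y_m)\ge\nu\qquad\text{and}\qquad\log\frac{R(y_0)+\gamma}{R(y_m)+\gamma}\le\sigma .
\]
Given such a segment and $v\in L^p$, we write
\begin{equation}\label{prime}
u=y_{m-1},\qquad u'=y_m=\frac{Tu}{\|Tu\|},\qquad v'=\frac{Tv}{\|Tu\|},\qquad\mu=\frac\Lambda{\|Tu\|^{p-1}} .
\end{equation}

\begin{lemma}\label{lem:flux}
There are $\sigma_0,\kappa_0>0$ such that every $\sigma_0$-slow segment satisfies $\|y_m^\pm\|\ge\kappa_0$. If, in addition, $v\ge u$ and $\|v\|,\|v'\|\le2$, then $\cG_\iota(u',v';\Omega)\ge\kappa_0\mu$ for every $\iota>0$.
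\end{lemma}
\begin{proof}
For the first assertion we may take $v=u$. Let $\sigma_0\le1$, $\lambda=R(y_m)$ and $\ell=\lambda^{-1/p}$. By \eqref{norm},
\[
-\Delta_py_i+\gamma J(y_i)=\mu_iJ(y_{i-1}),\qquad\lambda+\gamma\le\mu_i\le C\lambda,\qquad\mu_m=\mu .
\]
Also $-\Delta_pv'+\gamma J(v')=\mu J(v)\ge\mu J(u)$, which gives $\|\nabla v'\|^p\le2^p\mu$. Therefore
\[
H_1=\sum_i|y_i|^p+|v'|^p+\ell^p|\nabla v'|^p\quad\text{satisfies}\quad\int_\Omega H_1\le C_1 .
\]
By \eqref{step}, $\|y_m+y_{m-1}\|\ge2-\sigma_0$. By uniform convexity, the integral of $H_2=|y_m-y_{m-1}|^p$ tends to $0$ with $\sigma_0$.

We use two properties of bounded Lipschitz domains. The first is Hardy's inequality $\|y/\dist(\cdot,\partial\Omega)\|\le C\|\nabla y\|$ on $X$ \cite{Ne}. It provides a fixed $\tau>0$ such that
\[
\int_{\Omega'}|y_m|^p\ge\tfrac12,\qquad\Omega'=\{x\in\Omega:\dist(x,\partial\Omega)>\tau\ell\}.
\]
The second is the uniform cone property \cite{Ch}. There are $r_0>0$ and a bounded open convex cone $\Gamma$ with vertex $0$ such that each $x\in\Omega$ has an orthogonal matrix $O_x$ with $(B(x,r_0)\cap\Omega)+O_x\Gamma\subset\Omega$. Fix $K$ with $\lambda_1(K\Gamma)<1$, and set $\ell_0=\min(r_0/\tau,1/K)$.

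If $\ell>\ell_0$, then $\lambda$ is bounded. We apply Lemma~\ref{lem:cell} once, with $U=\Omega$, $U_0=\{\dist(\cdot,\partial\Omega)>\tau\ell_0\}$ and $\lambda_*=\nu$, after dividing all functions by $\|y_m\|_{L^p(U_0)}\ge2^{-1/p}$. This gives both assertions.

Let $\ell\le\ell_0$. We take $U=B(0,\tau)+K\Gamma$, $U_0=B(0,\tau/2)$ and $\lambda_*=1$. Choose a maximal $\tau\ell/2$-separated set $\{x_j\}\subset\Omega'$. The sets $U_j=x_j+\ell O_{x_j}U$ lie in $\Omega$ and overlap at most $N_0$ times, with $N_0$ independent of $\ell$. The balls $B(x_j,\tau\ell/2)$ cover $\Omega'$, so the masses $n_j=\int_{B(x_j,\tau\ell/2)}|y_m|^p$ add up to at least $\frac12$.

Fix $M\ge8N_0C_1$ so large that it also bounds the numbers $\mu_i\ell^p$, and let $\kappa$ be given by Lemma~\ref{lem:cell}. Then take $\sigma_0$ so small that $N_0\int H_2\le\kappa/8$. We discard the indices $j$ with
\[
n_j=0,\qquad\text{or}\qquad\int_{U_j}H_1>Mn_j,\qquad\text{or}\qquad\int_{U_j}H_2>\kappa n_j .
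\]
Their masses add up to at most $\frac14$. For each remaining $j$, we pull $y_0,\dots,y_m,v'$ back to $U$ and divide by $(n_j\ell^{-d})^{1/p}$. Lemma~\ref{lem:cell} applies with coefficients $\gamma\ell^p$ and $\mu_i\ell^p$, and gives
\[
\int_{U_j}(y_m^\pm)^p\ge\kappa n_j,\qquad\cG_\iota(u',v';U_j)\ge\kappa\lambda n_j .
\]
We sum over $j$, divide by $N_0$ and use $\lambda\ge c\mu$.
\end{proof}

\subsection{Separation of ordered iterates}

Let $0<\eps\le\theta\le\frac13$ and $L=\log(1/\eps)\ge1$. For $u\ne0$ and $v\ge u+\eps|u|$, we define the truncated relative gap and its logarithmic mean by
\[
\rho=\min\Big(\frac{v-u}{|u|},\,\theta\Big)\in[\eps,\theta],\qquad\Phi(u,v)=\int_\Omega|\hat u|^p\log\frac1\rho\ \in[0,L],
\]
with $\rho=\theta$ on $\{u=0\}$. Multiplying $u$ and $v$ by the same positive number does not change $\Phi$.

\begin{lemma}\label{lem:gain}
There are $\theta,\kappa_1>0$ and $0<\sigma\le\sigma_0$, independent of $\eps$, with the following property. For a $\sigma$-slow segment, in the notation \eqref{prime}, suppose that $v\ge u+\eps|u|$, $\|v-u\|\le\sigma$ and $\|v'-u'\|\le\sigma$. Then
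\[
\Phi(u',v')\le\Phi(u,v)-\kappa_1+CL\sqrt{D(u',u)} .
\]
\end{lemma}
\begin{proof}
Let $w'=v'-u'$, $A=A(\nabla u',\nabla v')$ and $b=b(u',v')$. Then
\begin{equation}\label{diff}
-\divg(A\nabla w')+\gamma bw'=\mu\,(J(v)-J(u)).
\end{equation}
By \eqref{gap}, $w'\ge\eps|u'|$, so $u'^2/(w'+\iota)\in X$. Testing \eqref{diff} with this function and completing the square gives
\begin{equation}\label{key}
\mu\int(J(v)-J(u))\frac{u'^2}{w'+\iota}+\cG_\iota(u',v';\Omega)\le\int\big(A\nabla u'\cdot\nabla u'+\gamma bu'^2\big).
\end{equation}

For vectors, and likewise for scalars, we have
\[
A(\xi,\zeta)\xi\cdot\xi\le(p-1+\theta)|\xi|^p+C_\theta\,A(\xi,\zeta)(\zeta-\xi)\cdot(\zeta-\xi).
\]
Indeed, the first term suffices when $|\zeta-\xi|/|\xi|$ is small, since $J'(\xi)\xi\cdot\xi=(p-1)|\xi|^p$. Otherwise the second term suffices, since the eigenvalues of $A$ are comparable. Hence, testing \eqref{diff} with $w'$, we see that the right side of \eqref{key} is at most
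\[
(p-1+\theta)E(u')+C_\theta\,\mu\int(J(v)-J(u))w'\le(p-1+\theta+C_\theta\sigma)\mu .
\]
Here $E(u')\le\mu$ by \eqref{norm}, and we assume $\sigma\le1$. We will choose $\sigma$ so that $C_\theta\sigma\le\theta$. Applying Lemma~\ref{lem:flux} and letting $\iota\downarrow0$, we get
\begin{equation}\label{key2}
\int_{\{u'\ne0\}}(J(v)-J(u))\frac{u'^2}{w'}\le p-1+2\theta-\kappa_0 .
\end{equation}

Let $\rho'$ be the truncated relative gap of $(u',v')$, and set
\[
G_1=\{|u'-u|<\theta|u|\},\qquad G=G_1\cap\{\rho'<\theta\}.
\]
Everywhere, $J(v)-J(u)\ge J(u+\rho|u|)-J(u)\ge(p-1)(1-C\theta)\rho|u|^{p-1}$. On $G$, we have $u'^2/w'=|u'|/\rho'\ge(1-\theta)|u|/\rho'$. We fix $\theta$ small in terms of $\kappa_0$ and $p$. Then \eqref{key2} gives, for some $\kappa_1>0$,
\[
\int_G|u|^p\frac\rho{\rho'}\le1-2\kappa_1 .
\]
The function $\log(\rho/\rho')$ is at most $\rho/\rho'-1$ on $G$, at most $0$ on $G_1\setminus G$, and at most $L$ elsewhere. Since $\|u\|=1$,
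\[
\int|u|^p\log\frac\rho{\rho'}\le-2\kappa_1+\int_{G_1\setminus G}|u|^p+(1+L)\int_{\Omega\setminus G_1}|u|^p .
\]
On $G_1\setminus G$ we have $|u|\le2w'/\theta$, so the first integral on the right is at most $\kappa_1$ for small $\sigma$. On $\Omega\setminus G_1$ we have $|u|^p\le C_\theta\cB(u',u)$, so the second is at most $C_\theta D(u',u)$. Finally, \eqref{breg} and the Cauchy--Schwarz inequality give
\[
\int\big(|u'|^p-|u|^p\big)\log\frac1{\rho'}\le L\int\big||u'|^p-|u|^p\big|\le CL\sqrt{D(u',u)} .
\]
We add the last two displays and use $D(u',u)\le2p$.
\end{proof}

Lemma~\ref{lem:gain} applies only while two orbits are close. In a long ordered chain of orbits, some adjacent pair is close at almost all times.

\begin{proposition}\label{prop:chain}
Let $H\ge1$, $0<\eps\le\theta$, and let $f^0,\dots,f^n\in X\setminus\{0\}$ satisfy, for all $i$,
\[
f^{i+1}\ge f^i+\eps|f^i|,\qquad\log\frac{R(f^i)+\gamma}\Lambda\le H,\qquad R(T^nf^i)\ge\nu .
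\]
Then $n\le CH\log^2(1/\eps)$.
\end{proposition}
\begin{proof}
Let $u_k^i=T^kf^i$ and $a_k^i=\log\frac{R(u_k^i)+\gamma}{R(u_{k+1}^i)+\gamma}\ge0$, so that $\sum_ka_k^i\le H$. We call a time $k\le n$ \emph{slow for $i$} if $k\ge m$ and $(\hat u^i_{k-m},\dots,\hat u^i_k)$ is $\sigma$-slow. For each $i$, at most $m+mH/\sigma\le CH$ times are not slow. We call $k$ \emph{far for $i$} if $\|u_k^{i+1}-u_k^i\|>\sigma\|u_k^i\|$.

Suppose that $k$ is slow for both $0$ and $n$. Since $u_k^0\le u_k^i\le u_k^n$, Lemma~\ref{lem:flux} gives
\[
\|u_k^i\|\ge\max\big(\|(u_k^0)^+\|,\|(u_k^n)^-\|\big)\ge\frac{\kappa_0}2\|u_k^n-u_k^0\| .
\]
The increments in $i$ are nonnegative, so $\sum_i\|u_k^{i+1}-u_k^i\|^p\le\|u_k^n-u_k^0\|^p$. Thus $k$ is far for at most $(2/(\kappa_0\sigma))^p$ indices $i$. Counting also the other times, there are at most $CHn$ far pairs $(i,k)$. Hence some $i<n$ has at most $CH$ far times.

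We fix this $i$ and set $\Phi_k=\Phi(u_k^i,u_k^{i+1})$, which lies in $[0,L]$ by \eqref{gap}. For all but $CH$ of the steps $k\to k+1$, the time $k+1$ is slow and neither $k$ nor $k+1$ is far. At those steps, Lemma~\ref{lem:gain} and \eqref{step} give
\[
\Phi_{k+1}\le\Phi_k-\kappa_1+CL\sqrt{a_k^i}.
\]
At the other steps, $\Phi_{k+1}\le\Phi_k+L$. By the Cauchy--Schwarz inequality,
\[
0\le\Phi_n\le L-\kappa_1(n-CH)+CHL+CL\sqrt{nH},
\]
which implies $n\le CHL^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We may assume $\|h\|=1$. Let $f_s=f+sh$, so that $|f_s|\le2h$ for $|s|\le1$. Write $\Theta=\Theta(h)$, and set $\eps=\eps_0(\delta/\Theta)^2$, where $\eps_0\le\theta$ is a small constant.

We first bound the Rayleigh quotient after one step. The function $I(s)=\int J(f_s)\phi$ satisfies $I(s')-I(s)\ge c(s'-s)^p/\Theta$ for $-1\le s<s'\le1$. So $|I(s)|\ge c\eps^p/\Theta\ge c\eps^{p+1}$ outside an interval $P$ of length $\eps$. Testing the equation for $u=Tf_s$ with $\phi$ and with $u$ gives
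\[
|I(s)|^{p/(p-1)}\le CE(u)\le C\|u\| .
\]
Hence $R(u)+\gamma\le C\|u\|^{1-p}\le C|I(s)|^{-p}$. Therefore $\log((R(Tf_s)+\gamma)/\Lambda)\le CL$ for $s\notin P$.

Let $Z$ be the set of $s\in[-1,1]\setminus P$ with $R(T^{n+1}f_s)\ge\nu$. Suppose that $Z$ contains $s_0<\dots<s_n$ with gaps at least $2\eps$. Then $f_{s_{i+1}}\ge f_{s_i}+\eps|f_{s_i}|$. By \eqref{gap}, Proposition~\ref{prop:chain} applies to $f^i=Tf_{s_i}$ with $H=CL$, and gives $n\le C_2L^3$.

We take $n=\lfloor C_2L^3\rfloor+1$. Then no such points exist, so $Z$ is covered by $n$ intervals of length $4\eps$. If $\eps_0$ is small enough,
\[
|Z\cup P|\le(4n+1)\eps\le\sqrt\eps\le\delta .
\]
Since $L\le C\log(\Theta/\delta)$ and $R(T^kf_s)$ is nonincreasing in $k$, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:4}

We have shown that the global behavior found in \cite{Kim} for linear operators survives for the $p$-Laplacian, although the eigenfunction expansion behind it does not. On every bounded domain, the iteration \eqref{scheme} and the flow \eqref{flow} converge to a global minimizer of $F_p$ unless one scalar quantity $\Pi(f)$ vanishes, and the constraint $\Pi=0$ yields the second eigenvalue. On Lipschitz domains, the number of iterations needed from white noise is polylogarithmic in the number of degrees of freedom.

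Some questions remain open. For $p=2$, the spectral theorem gives Theorem~\ref{thm:time} with the first power of the logarithm, and we do not know whether the cube can be lowered for $p\ne2$. Our constants come from compactness arguments and are not explicit, and each step \eqref{T} is assumed to be solved exactly. For \eqref{flow}, we proved generic convergence but no bound on the time. Finally, for $p\neq2$ the $L^2$ gradient flow of $F_p$ differs from \eqref{flow}. Its nonlocal term cannot be scaled away, and our comparison argument does not cover it.

\begin{thebibliography}{99}
\small
\bibitem{AH} W. Allegretto, Y. X. Huang, A Picone's identity for the $p$-Laplacian and applications, Nonlinear Anal. 32 (1998).
\bibitem{Au} G. Auchmuty, Unconstrained variational principles for eigenvalues of real symmetric matrices, SIAM J. Math. Anal. 20 (1989).
\bibitem{BK} M. Belloni, B. Kawohl, A direct uniqueness proof for equations involving the $p$-Laplace operator, Manuscripta Math. 109 (2002).
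\bibitem{BEM} R. Biezuner, G. Ercole, E. Martins, Computing the first eigenvalue of the $p$-Laplacian via the inverse power method, J. Funct. Anal. 257 (2009).
\bibitem{BG} V. Bobkov, T. Galimov, Inverse iteration method for higher eigenvalues of the $p$-Laplacian, arXiv:2504.12836.
\bibitem{ChT} G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. 3 (1993).
\bibitem{CH} R. Chen, D. Hauer, Fundamental gaps for the Dirichlet $p$-Laplacian on convex domains, arXiv:2608.13443.
\bibitem{Ch} D. Chenais, On the existence of a solution in a domain identification problem, J. Math. Anal. Appl. 52 (1975).
\bibitem{CL} M. Crandall, T. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, Amer. J. Math. 93 (1971).
\bibitem{CFG} M. Cuesta, D. G. de Figueiredo, J.-P. Gossez, A nodal domain property for the $p$-Laplacian, C. R. Acad. Sci. Paris 330 (2000).
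\bibitem{CT} M. Cuesta, P. Tak\'a\v c, A strong comparison principle for positive solutions of degenerate elliptic equations, Differential Integral Equations 13 (2000).
\bibitem{DB} E. DiBenedetto, $C^{1+\alpha}$ local regularity of weak solutions of degenerate elliptic equations, Nonlinear Anal. 7 (1983).
\bibitem{Du} S. Du, C. Jin, J. Lee, M. Jordan, B. P\'oczos, A. Singh, Gradient descent can take exponential time to escape saddle points, NeurIPS (2017).
\bibitem{Er} G. Ercole, Solving an abstract nonlinear eigenvalue problem by the inverse iteration method, Bull. Braz. Math. Soc. 49 (2018).
\bibitem{Hi} M. Hirsch, Stability and convergence in strongly monotone dynamical systems, J. Reine Angew. Math. 383 (1988).
\bibitem{HL1} R. Hynd, E. Lindgren, Inverse iteration for $p$-ground states, Proc. Amer. Math. Soc. 144 (2016); arXiv:1502.02837.
\bibitem{HL2} R. Hynd, E. Lindgren, Large time behavior of solutions of Trudinger's equation, J. Differential Equations 274 (2021); arXiv:1702.01630.
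\bibitem{Kim} Y. Kim, An unconstrained framework for eigenvalue problems, arXiv:1611.09707.
\bibitem{KW} J. Kuczy\'nski, H. Wo\'zniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, SIAM J. Matrix Anal. Appl. 13 (1992).
\bibitem{LSJR} J. Lee, M. Simchowitz, M. Jordan, B. Recht, Gradient descent only converges to minimizers, COLT (2016).
\bibitem{Li} P. Lindqvist, A nonlinear eigenvalue problem, in Topics in Mathematical Analysis, World Scientific (2008).
\bibitem{Mo} J. Moser, On Harnack's theorem for elliptic differential equations, Comm. Pure Appl. Math. 14 (1961).
\bibitem{Ne} J. Ne\v cas, Sur une m\'ethode pour r\'esoudre les \'equations aux d\'eriv\'ees partielles du type elliptique, voisine de la variationnelle, Ann. Scuola Norm. Sup. Pisa 16 (1962).
\bibitem{PTT} Y. Pinchover, A. Tertikas, K. Tintarev, A Liouville-type theorem for the $p$-Laplacian with potential term, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 25 (2008).
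\bibitem{Se} J. Serrin, Local behavior of solutions of quasi-linear equations, Acta Math. 111 (1964).
\bibitem{SV} D. Stan, J. L. V\'azquez, Asymptotic behaviour of the doubly nonlinear equation $u_t=\Delta_pu^m$ on bounded domains, arXiv:1206.1583.
\bibitem{Ta} P. Tak\'a\v c, Domains of attraction of generic $\omega$-limit sets for strongly monotone discrete-time semigroups, J. Reine Angew. Math. 423 (1992).
\bibitem{To} P. Tolksdorf, Regularity for a more general class of quasilinear elliptic equations, J. Differential Equations 51 (1984).
\bibitem{Va} J. L. V\'azquez, A strong maximum principle for some quasilinear elliptic equations, Appl. Math. Optim. 12 (1984).
\bibitem{YZ} N. Yessirkegenov, A. Zhangirbayev, Explicit sharp gradient stability of the $L^p$-Poincar\'e inequality and fundamental gaps for the Dirichlet $p$-Laplacian operator, arXiv:2610.27281.
\end{thebibliography}

\end{document}
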